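\documentclass[letterpaper,11pt,oneside,reqno]{amsart}

\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[height=9.2in,width=5.95in]{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}

\begin{document}

\title[A short proof of universality in thin rectangles]{A short proof of universality for directed polymers in thin rectangles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Auffinger, Baik and Corwin proved that the free energy of a directed polymer in an $N\times\lfloor N^{\alpha}\rfloor$ rectangle, $0<\alpha<3/14$, has GUE Tracy--Widom fluctuations when the weights are i.i.d.\ with mean zero, variance one and finite fourth moment. We give a short proof that uses no strong approximation theorem and no exact formula at positive temperature. Taylor's formula and Doob's inequality reduce the problem to Gaussian weights, where the classical identity between Brownian last passage percolation and the GUE applies.
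\end{abstract}

\maketitle

\section{Introduction}

We give a short proof of the universality theorem of Auffinger, Baik and Corwin \cite{ABC} for directed polymers in thin rectangles, under their hypothesis of a finite fourth moment and in their whole range $0<\alpha<3/14$. The earlier proofs couple each row of weights to a Brownian motion. We replace that coupling by a calculus estimate in one variable.

We begin with the model.

\begin{definition}\label{def:model}
Let $W=(W_{ij})_{i,j\in\N}$ be i.i.d.\ random variables with mean $0$, variance $1$ and finite fourth moment. Given $N,n\in\N$, a \emph{path} is an up/right lattice path from $(1,1)$ to $(N,n)$. For a real array $x$ indexed by $\{1,\dots,N\}\times\{1,\dots,n\}$, a path $\pi$ and $\beta>0$, put
\[
H_\pi(x)=\sum_{v\in\pi}x_v,\qquad
F_\beta(x)=\frac1\beta\log\sum_\pi e^{\beta H_\pi(x)},\qquad
L(x)=\max_\pi H_\pi(x).
\]
The polymer partition function is $Z_{N,n}(\beta)=e^{\beta F_\beta(W)}$.
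\end{definition}

\begin{rem}
Paths correspond to sequences of integers $1=i_0\le i_1\le\dots\le i_n=N$: in row $j$ the path occupies columns $i_{j-1},\dots,i_j$. So there are at most $N^n$ paths, and for all $x$ and all $\beta>0$,
\begin{equation}\label{eq:entropy}
L(x)\le F_\beta(x)\le L(x)+\beta^{-1}n\log N.
\end{equation}
\end{rem}

The statement to be proved is \cite[Theorem 1.3]{ABC}.

\begin{theorem}\label{thm:main}
Let $W$ be as in Definition~\ref{def:model}. Fix $\alpha\in(0,\frac3{14})$ and $\beta>0$, and let $n=\lfloor N^\alpha\rfloor$. Then for every $r\in\R$,
\[
\lim_{N\to\infty}\PP\bigg(\frac{\log Z_{N,n}(\beta)-2\beta N^{\frac12+\frac\alpha2}}{\beta N^{\frac12-\frac\alpha6}}\le r\bigg)=F_{\rm GUE}(r),
\]
where $F_{\rm GUE}$ denotes the GUE Tracy--Widom distribution function \cite{TW}.
\end{theorem}

The proof in \cite{ABC} uses the Skorohod embedding to pass to the O'Connell--Yor polymer \cite{OY}, and then applies steepest descent to a Fredholm determinant from \cite{BC}. The shortest earlier route that we know is that of Groisman, Ram\'irez, Saglietti and Zaninovich \cite{GRSZ}, who treat random walks in random environment and point out that their method covers polymers. They use the standard bound \eqref{eq:entropy} to pass to the last passage time $L(W)$, and then invoke the universality theorem for $L(W)$. That theorem was proved by Baik and Suidan \cite{BS} with the Skorohod embedding, and by Bodineau and Martin \cite{BM} with the Koml\'os--Major--Tusn\'ady theorem. With $p>2$ finite moments this route gives $\alpha<\frac37(1-\frac2p)$. We consider only the case $p=4$ of Theorem~\ref{thm:main}.

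We also use \eqref{eq:entropy}, but we do not assume universality for $L(W)$, and we need neither of the two coupling theorems. Instead we use \eqref{eq:entropy} to move to the \emph{small} inverse temperature $\gamma=N^{-1/4}$. There the free energy is smooth enough for the weights to be exchanged for Gaussian ones, as in Lindeberg's proof of the central limit theorem.

Lindeberg's method, in the form due to Chatterjee \cite{Cha}, was applied to $L(W)$ by Suidan \cite{Sui}; see also \cite{Rol}. He obtained the range $\alpha<1/7$ under a third moment assumption, and it was asked in \cite{ABC} whether his approach can be adapted to polymers. The method has also been used for polymers in the intermediate disorder regime \cite{KQ,Ran}. The obstacle here is the third order term in Taylor's formula, which does not cancel when $\E[W_{11}^3]\neq0$. The uniform bound on third derivatives gives an error of order $Nn\gamma^2$, and balancing this against the error in \eqref{eq:entropy} leads to the exponent $1/7$.

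The observation that takes us to $3/14$ is the following. In each coordinate, the third derivative of $F_\gamma$ is at most $\gamma$ times the second. After an integration by parts, the second derivatives add up, in expectation and with a small error, to the mean energy of the polymer, which cannot exceed $L$. The integration by parts is a familiar device, used by Carmona and Hu for Gaussian polymers \cite{CH02} and, in approximate form, for spin glasses with general disorder \cite{CH06}. What we add is its use to control the third order term.

\medskip

From now on $G=(G_{ij})$ is an array of independent standard Gaussian variables. We deduce Theorem~\ref{thm:main} from two propositions, both proved in Section~\ref{sec:proofs}. The first compares $W$ with $G$ in a rectangle of any shape.

\begin{proposition}\label{prop:compare}
Let $W$ be as in Definition~\ref{def:model}. There is a constant $C$, depending only on $\E[W_{11}^4]$, such that for all $N,n\in\N$ and all real $\theta$ with $|\theta|\le N^{-3/8}$,
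\[
\Big|\E e^{\ii\theta F_\gamma(W)}-\E e^{\ii\theta F_\gamma(G)}\Big|\le C|\theta|\,nN^{1/4},
\qquad\text{where }\gamma=N^{-1/4}.
\]
\end{proposition}

The second is the Gaussian case at zero temperature. It is known \cite{BS,BM}. We include its derivation from two classical facts about the GUE (Theorem~\ref{thm:GUE} below), on which \cite{BS,BM,GRSZ} also rely.

\begin{proposition}\label{prop:gauss}
Fix $\alpha\in(0,\frac3{14})$, and let $n=\lfloor N^\alpha\rfloor$, $m=2N^{\frac12+\frac\alpha2}$ and $\sigma=N^{\frac12-\frac\alpha6}$. Then $(L(G)-m)/\sigma$ converges in distribution to $F_{\rm GUE}$ as $N\to\infty$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $s\in\R$, and put $\theta=s/\sigma$ and $\gamma=N^{-1/4}$. For large $N$ we have $\beta\ge\gamma$, and also $|\theta|\le N^{-3/8}$ because $\frac12-\frac\alpha6>\frac38$. By \eqref{eq:entropy}, both $|F_\beta(W)-F_\gamma(W)|$ and $|F_\gamma(G)-L(G)|$ are at most $nN^{1/4}\log N$. Proposition~\ref{prop:compare} therefore gives
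\[
\Big|\E e^{\ii s(F_\beta(W)-m)/\sigma}-\E e^{\ii s(L(G)-m)/\sigma}\Big|
\le|\theta|\,nN^{\frac14}(C+2\log N)
\le|s|\,N^{\frac{7\alpha}6-\frac14}(C+2\log N).
\]
This tends to $0$ since $\alpha<\frac3{14}$. By Proposition~\ref{prop:gauss} and L\'evy's continuity theorem, $(F_\beta(W)-m)/\sigma$ converges in distribution to $F_{\rm GUE}$. As $F_{\rm GUE}$ is continuous, the theorem follows.
\end{proof}

\begin{rem}
The only property of $\beta$ used above is $\beta\ge N^{-1/4}$. So, for the same weights and the same $\alpha$, the parameter $\beta$ may depend on $N$ subject to this bound. One may also replace $F_\beta(W)$ by $L(W)$, which reproves the corresponding last passage result of \cite{BS,BM}.
\end{rem}

\section{Proofs}\label{sec:proofs}

Throughout, $C$ denotes a constant that depends at most on $\E[W_{11}^4]$ and may change from line to line.

\subsection{Proof of Proposition \ref{prop:compare}}

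Let $\mu$ be the law of $W_{11}$ and $\nu$ the standard Gaussian law. For $t\in[0,1]$, let $X$ be an $N\times n$ array of independent variables with law $t\mu+(1-t)\nu$. Its entries have mean $0$, variance $1$ and fourth moment at most $C$. Put $\Phi(t)=\E e^{\ii\theta F_\gamma(X)}$. It suffices to show that $|\Phi'(t)|\le C|\theta|nN^{1/4}$ for all $t$.

For a site $v$, let $h_v(y)$ be the value of $F_\gamma(X)$ when $X_v$ is replaced by $y\in\R$, and let $g_v=e^{\ii\theta h_v}$. These random functions are independent of $X_v$. The law of $X$ is a product of $Nn$ factors, each affine in $t$. Hence $\Phi$ is a polynomial, and by the product rule
\begin{equation}\label{eq:product}
\Phi'(t)=\sum_v\E\int g_v\,d(\mu-\nu).
\end{equation}

\smallskip
\noindent\emph{Step 1: a single site.}
Fix $v$ and drop it from the notation. Splitting the paths according to whether they visit $v$, we find $h(y)=\gamma^{-1}\log(a+be^{\gamma y})$, where $a\ge0$ and $b>0$ do not depend on $y$. Thus $p=h'$ takes values in $[0,1]$, and
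\[
h''=\gamma p(1-p),\qquad h'''=\gamma(1-2p)h'',\qquad h^{(4)}=\gamma^2\big(1-6p(1-p)\big)h''.
\]
In particular
\begin{equation}\label{eq:h}
|h'''|\le\gamma h''\qquad\text{and}\qquad|h^{(k)}|\le\gamma^{k-1}\quad(1\le k\le4).
\end{equation}
With $z=\ii\theta$, the chain rule gives
\begin{align*}
g'''&=\big(zh'''+3z^2ph''+z^3p^3\big)g,\\
g^{(4)}&=\big(zh^{(4)}+4z^2ph'''+3z^2(h'')^2+6z^3p^2h''+z^4p^4\big)g.
\end{align*}
Since $|g|=1$ and $|\theta|\le\gamma^{3/2}\le\gamma$, it follows from \eqref{eq:h} that
\[
|g'''|\le|\theta|(4\gamma h''+\gamma^3),\qquad|g^{(4)}|\le15|\theta|\gamma^3.
\]
Now expand $g$ to third order at $0$. The terms of order $0$, $1$ and $2$ have the same integral under $\mu$ and $\nu$, so
\begin{equation}\label{eq:site}
\bigg|\int g\,d(\mu-\nu)\bigg|
\le C\Big(|g'''(0)|+\sup_y|g^{(4)}(y)|\Big)
\le C|\theta|\big(\gamma h''(0)+\gamma^3\big).
\end{equation}

\smallskip
\noindent\emph{Step 2: the sum of the second derivatives.}
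By \eqref{eq:h} and Taylor's formula,
\[
\big|yh_v'(y)-yh_v'(0)-y^2h_v''(0)\big|\le\tfrac12\gamma^2|y|^3.
\]
Set $y=X_v$ and take expectations. Since $X_v$ is independent of $h_v$ and has mean $0$ and variance $1$,
\begin{equation}\label{eq:ibp}
\E h_v''(0)\le\E\big[X_vh_v'(X_v)\big]+C\gamma^2.
\end{equation}
Here $h_v'(X_v)$ is the partial derivative of $F_\gamma$ at $X$ in the coordinate $v$. Therefore
\[
\sum_vX_vh_v'(X_v)
=\frac{\sum_\pi H_\pi(X)e^{\gamma H_\pi(X)}}{\sum_\pi e^{\gamma H_\pi(X)}}
\le L(X)
\le2\sum_{j=1}^n\max_{1\le k\le N}\bigg|\sum_{i=1}^kX_{ij}\bigg|,
\]
where the last inequality holds because a path meets each row in an interval. By Doob's $L^2$ inequality, each maximum on the right has expectation at most $2\sqrt N$. Summing \eqref{eq:ibp} over the $Nn$ sites, we obtain
\begin{equation}\label{eq:sum}
\sum_v\E h_v''(0)\le4n\sqrt N+CNn\gamma^2.
\end{equation}

Finally, \eqref{eq:product}, \eqref{eq:site} and \eqref{eq:sum} give
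\[
|\Phi'(t)|\le C|\theta|\big(\gamma n\sqrt N+Nn\gamma^3\big).
\]
Both terms in the parentheses equal $nN^{1/4}$, and the proposition is proved.\qed

\subsection{Proof of Proposition \ref{prop:gauss}}

Let $B^1,\dots,B^n$ be independent standard Brownian motions, and define the Brownian last passage time
\[
D=\max_{0=t_0\le t_1\le\dots\le t_n=N}\ \sum_{j=1}^n\big(B^j(t_j)-B^j(t_{j-1})\big).
\]
We quote the following two results. Part (a) is, after Brownian scaling, due to Baryshnikov \cite{Bar} and to Gravner, Tracy and Widom \cite{GTW}. Part (b) is due to Tracy and Widom \cite{TW}.

\begin{theorem}\label{thm:GUE}
Let $\lambda_n$ be the largest eigenvalue of an $n\times n$ GUE matrix, normalized so that the eigenvalue density is proportional to $\prod_{i<j}(\xi_i-\xi_j)^2\prod_je^{-\xi_j^2/2}$.
\begin{enumerate}
\item[(a)] For all $N,n\in\N$, the variable $D$ has the same law as $\sqrt N\lambda_n$.
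\item[(b)] As $n\to\infty$, $n^{1/6}(\lambda_n-2\sqrt n)$ converges in distribution to $F_{\rm GUE}$, which is continuous.
\end{enumerate}
\end{theorem}

By (a), $(D-m)/\sigma$ has the law of
\[
N^{\alpha/6}\big(\lambda_n-2\sqrt n\big)-2N^{\alpha/6}\big(N^{\alpha/2}-\sqrt n\big).
\]
Since $N^\alpha/n\to1$ and $0\le N^{\alpha/2}-\sqrt n\le N^{-\alpha/2}$, this converges in distribution to $F_{\rm GUE}$ by (b).

It remains to round the times $t_j$ to integers, which we do as in \cite{BM}. We may take $G_{ij}=B^j(i)-B^j(i-1)$, so that
\[
L(G)=\max_{1=i_0\le i_1\le\dots\le i_n=N}\ \sum_{j=1}^n\big(B^j(i_j)-B^j(i_{j-1}-1)\big).
\]
Given a sequence $(t_j)$ as in the definition of $D$, set $i_j=\max(1,\lceil t_j\rceil)$. Conversely, given $(i_j)$, set $t_0=0$ and $t_j=i_j$ for $j\ge1$. In both cases the new sequence is admissible, and $t_j\in[i_j-1,i_j]$ for $0\le j\le n$. Hence, if $\omega_{ij}$ denotes the oscillation of $B^j$ on $[i-1,i]$,
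\[
|L(G)-D|\le2\sum_{j=1}^n\max_{1\le i\le N}\omega_{ij}.
\]
The $\omega_{ij}$ are identically distributed, and $\E[\omega_{11}^4]<\infty$ by Doob's inequality. Thus $\E\max_i\omega_{ij}\le(N\,\E[\omega_{11}^4])^{1/4}$, and
\[
\frac{\E|L(G)-D|}{\sigma}\le\frac{CnN^{1/4}}{\sigma}\le CN^{\frac{7\alpha}6-\frac14}\longrightarrow0.
\]
So $(L(G)-m)/\sigma$ has the same limit in distribution as $(D-m)/\sigma$.\qed

\begin{thebibliography}{GRSZ26}

\bibitem[ABC12]{ABC}
A.~Auffinger, J.~Baik, I.~Corwin.
Universality for directed polymers in thin rectangles.
arXiv:1204.4445, 2012.

\bibitem[BS05]{BS}
J.~Baik, T.~M.~Suidan.
A GUE central limit theorem and universality of directed first and last passage site percolation.
\emph{Int. Math. Res. Not.}, no.~6:325--337, 2005.

\bibitem[Bar01]{Bar}
Y.~Baryshnikov.
GUEs and queues.
\emph{Probab. Theory Related Fields}, 119:256--274, 2001.

\bibitem[BM05]{BM}
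T.~Bodineau, J.~B.~Martin.
A universality property for last-passage percolation paths close to the axis.
\emph{Electron. Comm. Probab.}, 10:105--112, 2005.

\bibitem[BC14]{BC}
A.~Borodin, I.~Corwin.
Macdonald processes.
\emph{Probab. Theory Related Fields}, 158:225--400, 2014.

\bibitem[CH02]{CH02}
P.~Carmona, Y.~Hu.
On the partition function of a directed polymer in a Gaussian random environment.
\emph{Probab. Theory Related Fields}, 124:431--457, 2002.

\bibitem[CH06]{CH06}
P.~Carmona, Y.~Hu.
Universality in Sherrington--Kirkpatrick's spin glass model.
\emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 42:215--222, 2006.

\bibitem[Cha05]{Cha}
S.~Chatterjee.
A simple invariance theorem.
arXiv:math/0508213, 2005.

\bibitem[GTW01]{GTW}
J.~Gravner, C.~A.~Tracy, H.~Widom.
Limit theorems for height fluctuations in a class of discrete space and time growth models.
\emph{J. Stat. Phys.}, 102:1085--1132, 2001.

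\bibitem[GRSZ26]{GRSZ}
P.~Groisman, A.~F.~Ram\'irez, S.~Saglietti, S.~Zaninovich.
A universality property for large deviations of RWRE close to the axis.
arXiv:2601.19024, 2026.

\bibitem[KQ18]{KQ}
A.~Krishnan, J.~Quastel.
Tracy--Widom fluctuations for perturbations of the log-gamma polymer in intermediate disorder.
\emph{Ann. Appl. Probab.}, 28:3736--3764, 2018.

\bibitem[OY01]{OY}
N.~O'Connell, M.~Yor.
Brownian analogues of Burke's theorem.
\emph{Stochastic Process. Appl.}, 96:285--304, 2001.

\bibitem[Ran23]{Ran}
J.~Ransford.
Universality of directed polymers in the intermediate disorder regime.
arXiv:2304.04871, 2023.

\bibitem[R\"ol11]{Rol}
A.~R\"ollin.
Stein's method in high dimensions with applications.
arXiv:1101.4454, 2011.

\bibitem[Sui06]{Sui}
T.~Suidan.
A remark on a theorem of Chatterjee and last passage percolation.
\emph{J. Phys. A}, 39:8977--8981, 2006.

\bibitem[TW94]{TW}
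C.~A.~Tracy, H.~Widom.
Level-spacing distributions and the Airy kernel.
\emph{Comm. Math. Phys.}, 159:151--174, 1994.

\end{thebibliography}

\end{document}
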